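\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[a4paper,margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\edr}{\mathrm{e}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\sopt}{\sigma^2_{\mathrm{opt}}}
\newcommand{\slip}{\sigma^2_{\mathrm{Lip}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Beta}{Beta}
\DeclareMathOperator{\Dir}{Dir}
\DeclareMathOperator{\DP}{DP}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}

\title{On the sub-Gaussianity of Lipschitz functions\\ of the Dirichlet process and of P\'olya sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

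\begin{document}
\maketitle

\begin{abstract}
We prove a sharp transport inequality for the Dirichlet process. If the concentration parameter is $\theta$, every function of the process that is $1$-Lipschitz in total variation is sub-Gaussian with proxy variance $\frac1{4(\theta+1)}$. This constant is optimal if and only if the balance coefficient $\mu$ of the base measure is $\frac12$, as it is for every atomless base measure. For all base measures, the largest variance of such a function is exactly $\frac{\mu(1-\mu)}{\theta+1}$, and the optimal transport constant is within a factor $64/15$ of the optimal proxy variance of the $\Beta(\theta\mu,\theta(1-\mu))$ distribution. This addresses a question of Marchal and Arbel (2017). The main step is a sharp form of McDiarmid's inequality for P\'olya sequences and Dirichlet process mixtures. It rests on a version of Hoeffding's lemma that can be iterated without independence or martingale structure.
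\end{abstract}

\section{Introduction}

Sub-Gaussian bounds for the Beta and Dirichlet distributions are a standard tool in Bayesian statistics and in the analysis of posterior sampling algorithms. \citet{MA} found the optimal proxy variance of the Beta distribution and proved a bound conjectured by \citet{Elder}. Later work gave bounds of Bernstein and Kullback--Leibler type \citep{Skorski,Belomestny,Perrault}. These results concern linear functions of a Dirichlet vector or process. We consider nonlinear functions, such as distances to the mean and suprema over classes of test functions.

\begin{defi}[Sub-Gaussian variables]
A random variable $X$ is $\sigma^2$-sub-Gaussian if
\[
\E[\exp(\lambda(X-\E X))]\le\exp(\lambda^2\sigma^2/2)\quad\text{for all }\lambda\in\R.
\]
The least such $\sigma^2$ is the optimal proxy variance $\sopt(X)$. It is at least $\Var[X]$.
\end{defi}

For independent variables, nonlinearity costs nothing: the bounded differences inequality of \citet{McDiarmid} has the same constant as the inequality of \citet{Hoeffding} for sums. Such statements are equivalent to transport inequalities \citep{Marton}. A probability measure $P$ on a metric space satisfies $\mathsf T(c)$ if
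\[
W_1(Q,P)\le\sqrt{2c\,D(Q\|P)}\quad\text{for all }Q,
\]
where $W_1$ is the Wasserstein distance and $D$ is the Kullback--Leibler divergence. On a bounded Polish metric space, $\mathsf T(c)$ holds if and only if every $1$-Lipschitz function is $c$-sub-Gaussian under $P$ \citep{BG}. For a measure $p$ on a space with the discrete metric, \citet{OW} showed that the best $c$ is the optimal proxy variance of the Bernoulli distribution whose mean is the \emph{balance coefficient}
\[
\mu=\mu(p)=\sup_A\min\{p(A),1-p(A)\}.
\]
\citet{MA} asked how their result relates to functional inequalities, and whether the balance coefficient plays a similar role for non-discrete distributions. We show that it does so for every Dirichlet distribution and Dirichlet process, with the Beta distribution in place of the Bernoulli distribution.

The usual techniques do not give the optimal constant. The log-Sobolev inequality for the Fleming--Viot form fails when the base measure has infinite support \citep{Stannat}. The martingale argument of \citet{Elder} extends to Lipschitz functions and has the right order in the concentration parameter $\theta$. However, its constant $\frac14\sum_{k\ge1}(\theta+k)^{-2}$ is never optimal. For exchangeable sequences, \citet{LFP} prove a bounded differences inequality in which a proxy variance for a function of the directing measure is assumed. For P\'olya sequences, that proxy variance is the quantity we have to find.

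Our main results are stated in Section~\ref{sec:main}. Section~\ref{sec:bal} proves the bound $\frac1{4(\theta+1)}$, which settles the case $\mu=\frac12$. The proof reveals a whole block of the Chinese restaurant partition at once, since this leaves the model unchanged on the other indices, and controls that block by two differential inequalities. Section~\ref{sec:unbal} treats the case $\mu<\frac12$, starting from a different, variational argument. Section~\ref{sec:other} gives consequences for the Dirichlet distribution, posterior distributions and Ewens partitions.

\section{Optimal proxy variance for the Dirichlet process}

\subsection{Notations and main results}\label{sec:main}

Let $p$ be a probability measure on a Polish space $\X$, not a point mass, and let $\theta>0$. The Dirichlet process $G\sim\DP(\theta,p)$ of \citet{Ferguson} is the random probability measure such that $(G(A_1),\dots,G(A_d))\sim\Dir(\theta p(A_1),\dots,\theta p(A_d))$ for every finite Borel partition. It is almost surely discrete.

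Given $G$, let $\xi_1,\xi_2,\dots$ be independent with law $G$. This is the P\'olya sequence of \citet{BM}. Given $(\xi_i)$, let $X_i\sim K_i(\xi_i,\cdot)$ independently, where the $K_i$ are Markov kernels into a Polish space $\Y$. We call $(X_i)$ a \emph{Dirichlet process mixture sample}. The P\'olya sequence is the case $X_i=\xi_i$. A function on $\Y^n$ has \emph{bounded differences} $(c_i)$ if changing its $i$th argument changes its value by at most $c_i$.

\begin{thm}[Bounded differences inequality]\label{thm:1}
Let $(X_i)$ be a Dirichlet process mixture sample, and let $f$ be a Borel function with bounded differences $(c_i)$. Then $f(X_1,\dots,X_n)$ is sub-Gaussian with proxy variance
\begin{equation}\label{eq:mcd}
\frac{\theta\sum_{i=1}^nc_i^2+\big(\sum_{i=1}^nc_i\big)^2}{4(\theta+1)}.
\end{equation}
This constant cannot be lowered for any $n$, $\theta$ and $(c_i)$, since it is the variance of $\sum_ic_i\ind_A(\xi_i)$ when $p(A)=\frac12$.
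\end{thm}

The limit $\theta\to\infty$ is McDiarmid's inequality. For an average, or any statistic with $c_i=1/n$, the bound is that of an independent sample of size $n(\theta+1)/(n+\theta)$.

Let $\mathcal L$ be the class of functions $F$ of a probability measure on $\X$ that are Borel for the weak topology and satisfy
\[
|F(P)-F(P')|\le\|P-P'\|_{\mathrm{TV}}=\sup_A|P(A)-P'(A)|.
\]
Define
\[
V(\theta,p)=\sup_{F\in\mathcal L}\Var[F(G)],\qquad
\slip(\theta,p)=\sup_{F\in\mathcal L}\sopt(F(G)),\qquad
\sigma_0^2=\frac1{4(\theta+1)}.
\]
We write $\sopt(\alpha,\beta)$ for the optimal proxy variance of the $\Beta(\alpha,\beta)$ distribution. It is computed in Theorem~1 of \citet{MA}, and it exceeds the variance when $\alpha\ne\beta$.

\begin{thm}[Transport inequality for the Dirichlet process]\label{thm:2}
Let $\mu$ be the balance coefficient of $p$. The best constant in $\mathsf T(c)$ for $\DP(\theta,p)$, with the total variation metric, is $\slip(\theta,p)$. We have
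\begin{equation}\label{eq:var}
V(\theta,p)=\frac{\mu(1-\mu)}{\theta+1},
\end{equation}
and:
\begin{itemize}
\item[-] for $\mu=\frac12$, $\ V(\theta,p)=\slip(\theta,p)=\frac1{4(\theta+1)}$;
\item[-] for $\mu<\frac12$, $\ V(\theta,p)<\slip(\theta,p)<\frac1{4(\theta+1)}$.
\end{itemize}
In all cases,
\begin{equation}\label{eq:comp}
1\le\frac{\slip(\theta,p)}{\sopt(\theta\mu,\theta(1-\mu))}\le\min\Big\{\frac1{4\mu(1-\mu)},\frac{64}{15}\Big\}.
\end{equation}
\end{thm}

In particular, for every base measure and every law $Q$ of a random probability measure,
\[
W_1\big(Q,\DP(\theta,p)\big)\le\sqrt{\frac{D(Q\,\|\,\DP(\theta,p))}{2(\theta+1)}}.
\]
At $\theta=0$, where $G$ is a point mass, this is Pinsker's inequality.

If $p$ has an atom of mass at least $\frac12$, that mass is $1-\mu$. If no atom has mass above $\frac23$, then some set has mass in $[\frac13,\frac23]$, so $\mu\ge\frac13$ and the ratio in \eqref{eq:comp} is at most $\frac98$. We expect this ratio to equal $1$ for all $p$, but we prove it only for $\mu=\frac12$. Identity \eqref{eq:var} is the corresponding statement for variances, and it holds for all $p$.

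\subsection{Lipschitz functions are $\sigma_0^2$-sub-Gaussian}\label{sec:bal}

\subsubsection{Two differential inequalities}

For $t\ge0$, call a bounded random variable $Z\ge0$ \emph{$t$-admissible} if
\[
\E[Z]\le1\quad\text{and}\quad\E[(Z-1)_+]\le t.
\]

\begin{lem}\label{lem}
Let $Z$ be $t$-admissible, and let $U$ take values in $[0,1]$, with arbitrary dependence on $Z$. Then for every $c\ge0$,
\[
Z_c=Z\exp\big(c(U-\E U)-ct-c^2/8\big)
\]
is $(t+c/4)$-admissible.
\end{lem}

\begin{proof}
Put $t_c=t+c/4$, so that $\partial_cZ_c=Z_c(U-\E U-t_c)$. For every bounded $Y$,
\begin{equation}\label{eq:cov}
\Cov[Y,U]=\E[(Y-\E Y)U]\le\E[(Y-\E Y)_+].
\end{equation}

The function $y(c)=\E[(Z_c-1)_+]$ is locally Lipschitz. Set $Y=Z_c\ind_{\{Z_c>1\}}$ and $q=q(c)=\E Y$, so that $\P(Z_c>1)=q-y$. By Fubini's theorem, for almost every $c$,
\[
y'=\Cov[Y,U]-q\,t_c.
\]
If $q\le1$, then $(Y-q)_+=(Z_c-q)\ind_{\{Z_c>1\}}$, whose mean is $q-q(q-y)=q(1-q)+qy$. If $q>1$, then $\E[(Y-q)_+]\le y\le qy$. In both cases \eqref{eq:cov} gives $\Cov[Y,U]\le\frac14+qy$. Hence
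\[
(y-t_c)'\le q\,(y-t_c).
\]
Since $y(0)\le t_0$, Gr\"onwall's lemma gives $y(c)\le t_c$ for all $c\ge0$.

Now let $z(c)=\E[Z_c]$, so that $z'=\Cov[Z_c,U]-t_cz$. Wherever $z\ge1$, inequality \eqref{eq:cov} gives $z'\le y-t_c\le0$. Since $z(0)\le1$, we conclude that $z\le1$.
\end{proof}

\begin{rem}
For $Z=1$ and $t=0$, the bound $\E[Z_c]\le1$ is Hoeffding's lemma. The term $q(1-q)$ also appears in the differential equation studied by \citet{MA}. If $\kappa$ is the cumulant-generating function of a centered $\Beta(\theta m,\theta(1-m))$ variable, that equation reads $\kappa''+\theta\kappa'/\lambda=q(1-q)$ with $q=m+\kappa'$. Lemma~\ref{lem} takes its place for nonlinear functions.
\end{rem}

\subsubsection{Proof of Theorem~\ref{thm:1}}

We use the Chinese restaurant construction \citep[Chapter~3]{Pitman}. Indices are seated one at a time. When $k$ indices are seated, the next one opens a new block with probability $\theta/(\theta+k)$. Otherwise it joins the block of one of those $k$ indices, chosen uniformly. The blocks receive independent labels with law $p$, and $\xi_i$ is the label of the block of $i$.

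The restriction $\Pi_S$ of the partition to a finite set $S$ has the Ewens law
\[
\P(\Pi_S=\pi)\propto\prod_{B\in\pi}\theta\,(|B|-1)!.
\]
It can be generated by seating the elements of $S$ in any fixed order. Write $X_S=(X_i)_{i\in S}$. The product form gives the classical deletion property:

\medskip
\noindent(D) \emph{Let $B$ be the block of $\Pi_S$ containing a fixed $i\in S$. Given $B=T$ and $X_T$, the vector $X_{S\setminus T}$ has its unconditional law.}
\medskip

We may assume that all $c_i>0$. For $S\subset\{1,\dots,n\}$, let $\mathcal B_S$ be the class of lower semianalytic\footnote{This class contains the Borel functions and consists of universally measurable functions. It is stable under sections, partial infima and partial integration \citep[Section~7.7]{BS}. It is used only to make the infimum $g$ below measurable.} functions on $\Y^S$ with bounded differences $(c_i)_{i\in S}$. For $f\in\mathcal B_S$ and $T\subset S$, write
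\[
\E f=\E[f(X_S)],\qquad f^T(x_T)=\E[f(x_T,X_{S\setminus T})].
\]
By (D), $f^B(X_B)=\E[f(X_S)\mid B,X_B]$. Finally, put $c(S)=\sum_{i\in S}c_i$ and
\[
v(S)=\frac{\theta\sum_{i\in S}c_i^2+c(S)^2}{8(\theta+1)},\qquad
t(S,i)=\frac{\theta c_i+c(S)}{4(\theta+1)}.
\]

\begin{prop}\label{prop}
Let $i\in S$ and $f\in\mathcal B_S$, and let $B$ be the block of $\Pi_S$ containing $i$. Then
\[
Z_{S,i}(f)=\exp\big(f^B(X_B)-\E f+v(S\setminus B)-v(S)\big)
\]
is $t(S,i)$-admissible.
\end{prop}

\begin{proof}
We use induction on $|S|$. The argument also covers $|S|=1$, where it needs no hypothesis. Let $S'=S\setminus\{i\}$, $B'=B\setminus\{i\}$ and
\[
g(x_{S'})=\inf_{x_i}f(x_{S'},x_i).
\]
Then $g\in\mathcal B_{S'}$ and $0\le f-g\le c_i$. Define
\[
Z=\exp\big(g^{B'}(X_{B'})-\E g+v(S'\setminus B')-v(S')\big).
\]

Seat $i$ last. Let $J=0$ if $i$ opens a new block, and $J=j$ if it chooses $j\in S'$. The variable $J$ is independent of $(\Pi_{S'},X_{S'})$. On $\{J=0\}$, we have $B'=\emptyset$ and $Z=1$. On $\{J=j\}$, the set $B'$ is the block of $\Pi_{S'}$ containing $j$, and $Z=Z_{S',j}(g)$. It follows that $\E[g^{B'}(X_{B'})]=\E g$. By the induction hypothesis, $Z$ is $t$-admissible with
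\[
t=\frac1{\theta+|S'|}\sum_{j\in S'}t(S',j)=\frac{c(S')}{4(\theta+1)}.
\]

Since $S\setminus B=S'\setminus B'$, the functions $f^B$ and $g^{B'}$ integrate the same coordinates against the same law. Therefore
\[
U=\big(f^B(X_B)-g^{B'}(X_{B'})\big)/c_i
\]
lies in $[0,1]$, and $c_i\E U=\E f-\E g$. Moreover,
\[
v(S)-v(S')=c_it+c_i^2/8,\qquad t(S,i)=t+c_i/4.
\]
Thus $Z_{S,i}(f)=Z\exp(c_i(U-\E U)-c_it-c_i^2/8)$, and Lemma~\ref{lem} applies.
\end{proof}

We now show that $\E[\edr^{f(X_S)-\E f}]\le\edr^{v(S)}$ for $f\in\mathcal B_S$, again by induction on $|S|$. The case $S=\emptyset$ is trivial. Otherwise fix $i\in S$ and condition on $(B,X_B)$. The section $f(X_B,\cdot)$ belongs to $\mathcal B_{S\setminus B}$. By (D), the induction hypothesis and Proposition~\ref{prop},
\[
\E\big[\edr^{f(X_S)-\E f}\big]\le\E\big[\edr^{f^B(X_B)-\E f+v(S\setminus B)}\big]=\edr^{v(S)}\,\E[Z_{S,i}(f)]\le\edr^{v(S)}.
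\]
Applying this to $\lambda f$, with constants $|\lambda|c_i$, gives the proxy variance \eqref{eq:mcd}. The last assertion of the theorem holds because $\Cov[\ind_A(\xi_i),\ind_A(\xi_j)]=\Var[G(A)]=\sigma_0^2$ for $i\ne j$ and $p(A)=\frac12$. \qed

\subsubsection{From P\'olya sequences to the Dirichlet process}\label{sec:limit}

Let $G_n=\frac1n\sum_{i\le n}\delta_{\xi_i}$. Since $G$ is discrete, $\|G_n-G\|_{\mathrm{TV}}\to0$ almost surely. For $F\in\mathcal L$, the statistic $F(G_n)$ has bounded differences $1/n$. It is therefore $(1+\theta/n)\sigma_0^2$-sub-Gaussian, and dominated convergence gives
\begin{equation}\label{eq:upper}
\slip(\theta,p)\le\sigma_0^2.
\end{equation}
The function $P\mapsto P(A)$ belongs to $\mathcal L$, and $G(A)\sim\Beta(\theta p(A),\theta(1-p(A)))$. Letting $p(A)\to\mu$ gives
\begin{equation}\label{eq:lower}
V(\theta,p)\ge\frac{\mu(1-\mu)}{\theta+1},\qquad \slip(\theta,p)\ge\sopt(\theta\mu,\theta(1-\mu)).
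\end{equation}
For $\mu=\frac12$, these bounds show that $V(\theta,p)=\slip(\theta,p)=\sigma_0^2$.

The total variation metric need not be separable, so we check that $\slip$ is the best constant in $\mathsf T(c)$. If $\mathsf T(c)$ holds, the variational formula for the entropy shows that every $F\in\mathcal L$ is $c$-sub-Gaussian.

Conversely, let $\rho$ be a complete metric on $\X$, and let $d_k$ be the Wasserstein distance for the metric $\min(1,k\rho)$. Each $d_k$ is a complete separable metric for the weak topology and is dominated by total variation. By \citet{BG}, $\mathsf T(\slip)$ holds for $d_k$. Optimal transport costs pass to increasing limits of bounded continuous costs, because the set of couplings is compact. Hence $d_k$ increases to total variation. The same fact, applied to the costs $d_k$, then gives $\mathsf T(\slip)$ for total variation.

\subsection{Dependence on the balance coefficient}\label{sec:unbal}

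\subsubsection{The largest variance for the Dirichlet distribution}\label{sec:finite}

We first prove \eqref{eq:var} when $p=(p_1,\dots,p_d)$ has finite support. Let $X\sim\Dir(\theta p)$. Here $\mathcal L$ consists of the functions on the simplex that are $1$-Lipschitz for $\frac12\|\cdot\|_1$. By the Arzel\`a--Ascoli theorem, some $F\in\mathcal L$ has maximal variance $V>0$. We write $F$ for $F(X)$ and assume that $\E F=0$.

By Rademacher's theorem, for almost every $x$ there is a unique $g(x)\in\R^d$ with $\min_ig_i(x)=0$ such that $\mathrm dF_x(z)=g(x)\cdot z$ whenever $\sum_iz_i=0$. The Lipschitz condition gives $g\in[0,1]^d$. Put $Y=X\cdot g(X)$.

\paragraph{Optimality conditions.} We claim that
\begin{equation}\label{eq:opt}
\E[FY]=V,\qquad\E[Fg_i]=0\quad(1\le i\le d).
\end{equation}
These identities are an elementary analogue of the mass balance along transport rays in needle decompositions \citep{Klartag}.

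Extend $F$ to a $1$-Lipschitz function on the hyperplane $\sum_ix_i=1$, and let $e_1,\dots,e_d$ be the vertices of the simplex. For $|\varepsilon|<\frac12$, the functions
\[
F^i_\varepsilon(x)=\frac{F((1-\varepsilon)x+\varepsilon e_i)}{1-\varepsilon}
\]
belong to $\mathcal L$. So does the function $F_\varepsilon$ equal to $\min_iF_\varepsilon^i$ for $\varepsilon\ge0$ and to $\max_iF_\varepsilon^i$ for $\varepsilon<0$. Almost everywhere, their two-sided derivatives at $\varepsilon=0$ are
\[
\partial_\varepsilon F^i_\varepsilon=F+g_i-Y,\qquad
\partial_\varepsilon F_\varepsilon=F+\min_ig_i-Y=F-Y,
\]
and the difference quotients are uniformly bounded. Along each family the variance is maximal at $\varepsilon=0$. Hence $F$ is orthogonal to these derivatives, which is \eqref{eq:opt}.

\paragraph{Spectral bounds.} The Wright--Fisher operator
\[
\sum_{i,j}x_i(\delta_{ij}-x_j)\partial_i\partial_j+\theta\sum_i(p_i-x_i)\partial_i
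\]
is symmetric in $L^2(\Dir(\theta p))$. It has eigenvalue $-k(k-1+\theta)$ on the orthogonal polynomials of degree $k$ \citep{Griffiths}. By smooth approximation, Lipschitz functions are in the domain of its Dirichlet form, whose value at $F$ is
\[
\mathcal E=\E\Big[\sum_iX_ig_i^2-Y^2\Big].
\]
Let $L$ be the orthogonal projection onto affine functions, and let $V_1=\E[(LF)^2]$. The eigenvalues give
\begin{equation}\label{eq:spec}
\mathcal E\ge\theta V_1+2(\theta+1)(V-V_1)\ge\theta V.
\end{equation}
Pairing $F$ with the eigenfunction $x_i-p_i$ gives
\begin{equation}\label{eq:ibp}
\theta\,\E[FX_i]=\E[X_i(g_i-Y)].
\end{equation}

\paragraph{First case: some $p_i\ge\frac12$.} Say $p_1=1-\mu$. Let $U$ be uniform on $[0,1]$ and independent of $X$. Put $A=\{j:g_j(X)>U\}$ and $X(A)=\sum_{j\in A}X_j$, and define
\[
(R,\eta)=\begin{cases}(X(A),\,1)&\text{if }1\notin A,\\ (1-X(A),\,-1)&\text{if }1\in A.\end{cases}
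\]
Then $R\le1-X_1$, so $\E R\le\mu\le\frac12$. Also,
\[
\E[\eta\mid X]=1-2g_1,\qquad \E[\eta R\mid X]=Y-g_1.
\]
By \eqref{eq:opt}, the variable $\eta F$ has mean $0$, variance $V$ and covariance $V$ with $R$. The Cauchy--Schwarz inequality gives $\Var[R]\ge V$.

We have $g=\E[\ind_A\mid X]$, and the variance of a vector under the weights $X$ is a convex function of that vector. Hence $\mathcal E\le\E[R(1-R)]$. With \eqref{eq:spec},
\[
\theta V\le\E R\,(1-\E R)-\Var[R]\le\mu(1-\mu)-V,
\]
as required.

\paragraph{Second case: all $p_i\le\frac12$.} Define
\[
a_i=\E[X_ig_i]/p_i\in[0,1],\qquad m=p\cdot a=\E Y,\qquad C=Y-m-F.
\]
The variable $C$ is centered, and $\E[FC]=0$ by \eqref{eq:opt}. Since $g_i^2\le g_i$,
\begin{equation}\label{eq:energy}
\mathcal E\le\E[Y(1-Y)]=m(1-m)-V-\E[C^2].
\end{equation}
Identity \eqref{eq:ibp} can be written
\[
\E\big[X_i\big((\theta+1)F+C\big)\big]=p_i(a_i-m)=(\theta+1)\Cov[X_i,a\cdot X].
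\]
Thus $a\cdot X-m=LF+LC/(\theta+1)$. Taking variances,
\[
\sum_ip_i(a_i-m)^2=(\theta+1)\Var[a\cdot X]\ge(\theta+1)V_1+2\,\E[(LF)(LC)].
\]
Because $\E[FC]=0$,
\[
2\,\E[(LF)(LC)]=-2\,\E[(F-LF)(C-LC)]\ge-(V-V_1)-\E[C^2].
\]
Therefore
\begin{equation}\label{eq:lin}
(\theta+2)V_1\le\sum_ip_i(a_i-m)^2+V+\E[C^2].
\end{equation}
By \eqref{eq:spec}, $2(\theta+1)V\le\mathcal E+(\theta+2)V_1$. Adding \eqref{eq:energy} and \eqref{eq:lin}, we get
\[
2(\theta+1)V\le m(1-m)+\sum_ip_i(a_i-m)^2=2m(1-m)-\sum_ip_ia_i(1-a_i).
\]
Let $I$ be a random set containing each $i$ independently with probability $a_i$. Since $p_i\le\frac12$,
\[
(\theta+1)V\le m(1-m)-\sum_ip_i^2a_i(1-a_i)=\E\big[p(I)(1-p(I))\big]\le\mu(1-\mu).
\]
Together with \eqref{eq:lower}, this proves \eqref{eq:var} for finitely supported $p$.

\subsubsection{The largest variance for a general base measure}

Let $\hat p_N$ be the empirical measure of independent variables $\zeta_1,\dots,\zeta_N$ with law $p$. Put $\varepsilon_N=\sum_x|\hat p_N(\{x\})-p(\{x\})|$, where the sum is over the atoms of $p$. Then $\varepsilon_N\to0$ almost surely. The atomless part of $p$ takes every value between $0$ and its total mass. Hence each $\hat p_N(A)$ is within $2\varepsilon_N$ of some $p(A')$, and $\mu(\hat p_N)\le\mu+2\varepsilon_N$.

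Given $\hat p_N$, let $H_N$ and $H_N'$ be independent with law $\DP(\theta,\hat p_N)$. For $F\in\mathcal L$, Section~\ref{sec:finite} gives
\[
\limsup_{N\to\infty}\ \tfrac12\,\E\big[(F(H_N)-F(H'_N))^2\big]\le\frac{\mu(1-\mu)}{\theta+1}.
\]
In the stick-breaking representation \citep{Sethuraman}, $H_N=\sum_kw_k\delta_{\zeta_{I_k}}$. The indices $I_k$ are independent and uniform on $\{1,\dots,N\}$, and the law of the weights does not depend on $N$. The same holds for $H_N'$.

For fixed $K$, the first $K$ indices of $H_N$ and those of $H'_N$ are all distinct with probability tending to $1$. On that event, the corresponding $2K$ atoms are independent with law $p$. The remaining mass tends to $0$ as $K\to\infty$, and $F$ is Lipschitz. The left-hand side above is therefore $\Var[F(G)]$. This proves \eqref{eq:var}.

\subsubsection{Proof that $\sigma_0^2$ is not optimal when $\mu<\frac12$}

Assume $\mu<\frac12$. The inequality $V(\theta,p)<\slip(\theta,p)$ follows from \eqref{eq:var} and \eqref{eq:lower}, since the optimal proxy variance of a non-symmetric Beta distribution exceeds its variance. For the other inequality, define for $\lambda\ge0$
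\[
M(\lambda)=\sup_{F\in\mathcal L}\E\big[\edr^{\lambda(F(G)-\E F(G))}\big],\qquad u(\lambda)=\edr^{\sigma_0^2\lambda^2/2}-M(\lambda).
\]
By \eqref{eq:upper}, $u\ge0$. Since $|F(G)-\E F(G)|\le1$, we have $\ln M(\lambda)\le\lambda$, and $\ln M(\lambda)\le V(\theta,p)\lambda^2/2+O(\lambda^3)$ as $\lambda\to0$. By \eqref{eq:var}, $V(\theta,p)<\sigma_0^2$, so $u>0$ on some interval $(0,\lambda_0]$.

Fix $F\in\mathcal L$ and $\lambda>0$, and put
\[
h(w,x)=\E[F(w\delta_x+(1-w)G)]-\E[F(G)].
\]
Apply Proposition~\ref{prop} to $\lambda F(G_n)$, with $i=1$ and all $c_j=\lambda/n$. As $n\to\infty$, $|B|/n$ converges almost surely to a variable $W\sim\Beta(1,\theta)$ independent of $\xi_1$. Dominated convergence gives
\[
\E\big[\edr^{\lambda h(W,\xi_1)}\,\edr^{\sigma_0^2\lambda^2(1-W)^2/2}\big]\le\edr^{\sigma_0^2\lambda^2/2}.
\]
By stick-breaking, $G$ has the law of $W\delta_{\xi_1}+(1-W)G'$, where $G'$ is a copy of $G$ independent of $(W,\xi_1)$. Conditioning on $(W,\xi_1)$ and using $h\ge-1$, we obtain
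\begin{align*}
\E\big[\edr^{\lambda(F(G)-\E F(G))}\big]&\le\E\big[\edr^{\lambda h(W,\xi_1)}M(\lambda(1-W))\big]\\
&\le\edr^{\sigma_0^2\lambda^2/2}-\edr^{-\lambda}\,\E[u(\lambda(1-W))].
\end{align*}
Taking the supremum over $F$ gives $u(\lambda)\ge\edr^{-\lambda}\E[u(\lambda(1-W))]$. This is positive because $W$ has a positive density on $(0,1)$.

The function $M$ is convex, so $2\ln M(\lambda)/\lambda^2$ is continuous on $(0,\infty)$. We have shown that it is smaller than $\sigma_0^2$ at every point, and so are its upper limits at $0$ and at $\infty$. Its supremum is $\slip(\theta,p)$, which is therefore smaller than $\sigma_0^2$.

\subsubsection{Comparison with the Beta distribution}

Only the upper bound in \eqref{eq:comp} remains. Let
\[
s^2=\sopt(\theta\mu,\theta(1-\mu))\ge\frac{\mu(1-\mu)}{\theta+1}.
\]
By \eqref{eq:upper}, $\slip\le s^2/(4\mu(1-\mu))$. This is at most $\frac{64}{15}s^2$ when $\mu\ge\frac1{16}$. Suppose that $\mu<\frac1{16}$. Then $p$ has an atom $x_0$ of mass $1-\mu$, and $T=1-G(\{x_0\})\sim\Beta(\theta\mu,\theta(1-\mu))$.

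If $\theta\mu\ge1$, then $T$ stochastically dominates a $\Beta(1,\theta-1)$ variable. Together with Chernoff's bound, this gives
\[
2^{1-\theta}\le\P\big(T\ge\tfrac12\big)\le\exp\Big(-\frac{(7/16)^2}{2s^2}\Big).
\]
Hence $s^2\ge1/(8\theta)$, and $\slip\le\sigma_0^2\le2s^2$.

If $\theta\mu<1$, let $(G',T')$ be an independent copy of $(G,T)$. Then $\|G-G'\|_{\mathrm{TV}}\le\max(T,T')$. For $F\in\mathcal L$, Jensen's inequality and symmetry give
\[
\E\big[\edr^{\lambda(F(G)-\E F(G))}\big]\le\E\big[\cosh(\lambda\max(T,T'))\big]\le\big(\E[\cosh\lambda T]\big)^2\le\edr^{\lambda^2(\mu^2+s^2)}.
\]
Moreover $\mu^2\le s^2(\theta\mu+\mu)/(1-\mu)\le\frac{17}{15}s^2$. Thus $\slip\le2(\mu^2+s^2)\le\frac{64}{15}s^2$. This completes the proof of Theorem~\ref{thm:2}. \qed

\section{Relations to other distributions}\label{sec:other}

\subsection{The Dirichlet distribution}

On a finite space, Theorem~\ref{thm:2} gives the following.

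\begin{cor}\label{cor}
Let $X\sim\Dir(\alpha_1,\dots,\alpha_d)$ and $\theta=\sum_i\alpha_i$. If $|F(x)-F(y)|\le\frac12\|x-y\|_1$, then $F(X)$ is $\frac1{4(\theta+1)}$-sub-Gaussian. In particular,
\[
\P\big(F(X)-\E F(X)\ge r\big)\le\edr^{-2(\theta+1)r^2}\quad\text{for all }r\ge0.
\]
This proxy variance is optimal for the class if and only if the $\alpha_i$ can be split into two groups with equal sums.
\end{cor}

The case $d=2$, $F(x)=x_1$ is the bound conjectured by \citet{Elder} and proved by \citet{MA}. The uniform distribution on the simplex is the case $\alpha_i=1$, $\theta=d$. Concentration of order $\edr^{-cdr^2}$ is classical in that setting \citep{AV}. Here the optimal proxy variance is $\frac1{4(d+1)}$ for even $d$, and the largest variance is $\frac{d-1}{4d^2}$ for odd $d$.

\begin{rem}
For $\lambda\in\R^d$, the function $x\mapsto\lambda\cdot x$ has Lipschitz constant $\max_i\lambda_i-\min_i\lambda_i\le\sqrt2\,\|\lambda\|_2$ in total variation. So $\lambda\cdot X$ has proxy variance $\|\lambda\|_2^2/(2(\theta+1))$. This equals the variance when $d=2$, $\alpha_1=\alpha_2$ and $\lambda=(1,-1)$. The smaller constant in Theorem~3 of \citet{MA} therefore does not extend to vectors $\lambda$ with entries of both signs.
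\end{rem}

\subsection{Posterior distributions and Ewens partitions}

After $n$ observations, a $\DP(\theta,p)$ prior gives a Dirichlet process posterior with concentration $\theta+n$. Call its mean $\bar p_n$. For a countable class $\mathcal F$ of Borel functions with values in $[0,1]$, let
\[
\Delta=\sup_{\varphi\in\mathcal F}\Big|\int\varphi\,\mathrm dG-\int\varphi\,\mathrm d\bar p_n\Big|.
\]
As a function of $G$, this belongs to $\mathcal L$. Hence, with posterior probability at least $1-\delta$,
\[
\Delta\le\E[\Delta\mid\xi_1,\dots,\xi_n]+\sqrt{\frac{\ln(1/\delta)}{2(\theta+n+1)}}.
\]
The deviation term is the one that the bound of \citet{MA} gives for a single set, whatever the class $\mathcal F$. Taking $\theta=0$ gives the same bound for the Bayesian bootstrap.

When $p$ is atomless, the ties among $\xi_1,\dots,\xi_n$ form an Ewens partition with parameter $\theta$. Consider a statistic of this partition that changes by at most $c_i$ when $i$ is moved to another block or to a new one. By Theorem~\ref{thm:1}, it has proxy variance \eqref{eq:mcd}. We do not claim that the constant is optimal for this smaller class of functions.

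\end{document}
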